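\documentclass[a4paper]{article}
\usepackage[margin=3.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\DeclareMathOperator{\err}{err}

\newenvironment{proofsketch}
{\noindent\textit{Proof Idea.}\ }
{\hfill$\square$\par\bigskip}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\title{The Lower Bound for Neuron Pruning:\\ One Input Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Strong Lottery Ticket Hypothesis concerns the functions that can be obtained from a random neural network by pruning alone. Ferr\'e, Giroire, Mallmann-Trenn and Natale showed that, if only whole neurons may be removed, a two-layer network with Gaussian hidden weights and unit output weights needs width $\min\{\Omega(d/\eps),2^{\Omega(d)}\}$ to $\eps$-approximate one bias-free ReLU neuron in dimension $d$. We prove their theorem in a few lines, by evaluating the pruned network at a single input. The proof gives the stronger bound $(c\sqrt d/\eps)^{d-1}$, which is nearly optimal. A second short argument, which uses three inputs, gives their original bound for arbitrary real output weights.
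\end{abstract}

\section{Introduction}
A large neural network can often lose most of its parameters without losing accuracy. The \emph{Lottery Ticket Hypothesis} \citep{frankle} proposes that good sparse subnetworks can be trained from their initial weights, and the \emph{Strong Lottery Ticket Hypothesis} (SLTH) that some of them need no training at all. The main quantitative question about the SLTH is how wide the random network has to be.

The answer depends on what may be deleted. Under \emph{weight pruning}, which deletes single edges, a width logarithmic in $1/\eps$ is enough to reach accuracy $\eps$ \citep{pensia}. Under \emph{neuron pruning}, which deletes whole hidden units, \citet[Theorem~1]{ferre} gave the lower bound $\min\{c_0d/\eps,2^{c_1d}\}$, for a target consisting of one ReLU without bias. Their proof follows the breakpoints of a subnetwork along many lines, compares the resulting random processes with birth--death chains, and sums over all subnetworks. This suggests a question: \emph{can one simply exhibit an input on which the pruned network fails?}

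\paragraph{Our Contribution}
We exhibit such an input. The network in the theorem of Ferr\'e et al.\ has unit output weights, so an error made by one retained neuron at a point where the target vanishes cannot be repaired by the others. Together with Markov's inequality, this observation is the entire proof (Section~\ref{sec:proof}). It yields a bound that is exponential in $d$ already at constant accuracy (Theorem~\ref{thm:main}), as those authors conjectured.

Ferr\'e et al.\ also sketch an extension to signed output weights bounded away from zero, for which neurons can cancel. We recover this extension too, by a separate short proof that makes no assumption on the output weights (Theorem~\ref{thm:signed}). Both proofs are self-contained. Neither uses a discretization, a stochastic process, or a union bound over subnetworks.

\section{Related Work}
\citet{malach} proved the SLTH for weight pruning with polynomial overparameterization, and \citet{orseau} and \citet{pensia} made the dependence on the accuracy logarithmic. Malach et al.\ also related neuron pruning to random feature models, where the output layer may be refitted. For those models, \citet{yehudai} and \citet{kamath} obtained exponential lower bounds for a target ReLU whose bias may be polynomially large.

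The closest work is that of \citet{ferre}, whose proof is the only earlier one we know of their bias-free theorem. Two of their auxiliary arguments are precursors of ours. In their Appendix~E, they handle subnetworks with exactly one neuron by evaluating at a point where that neuron vanishes. We evaluate where the \emph{target} vanishes, which handles subnetworks of every size. For Gaussian output weights, their Theorem~2 gives a bound of order $\sqrt d\log(d)/\eps$ by looking for a segment free of breakpoints among $d-1$ fixed segments parallel to the target's weight vector. Our proof of Theorem~\ref{thm:signed} takes from them this use of parallel segments and the three-point inequality of their Lemma~2, but lets the segment depend on the hidden weights.

Restricting a ReLU network to segments on which it is affine is a familiar source of lower bounds; see, e.g., \citet{petersen}. Our way of choosing the segment, by maximizing the norm of a signed sum, is due to \citet{bang}, who used it to solve Tarski's plank problem; see also \citet{ball}. We reproduce that argument where it is needed.

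\section{Preliminaries and Setup}
\label{sec:setup}
We write $\sigma(t)=\max\{t,0\}$, and $\|\cdot\|$ for the Euclidean norm. Throughout, $d\ge2$, the hidden weights $\bw_1,\dots,\bw_{N_h}$ are independent with law $\mathcal N(0,I_d)$, and $\bw^\star\in\R^d$ is any fixed vector of norm $\sqrt d$. The target, and the subnetwork that retains the neurons in $S\subseteq\{1,\dots,N_h\}$, are
\[
f(\bx)=\sigma(\langle\bw^\star,\bx\rangle),
\qquad
g_S(\bx)=\sum_{i\in S}\sigma(\langle\bw_i,\bx\rangle).
\]

\begin{definition}[Approximation error]
For $h:\R^d\to\R$ and $R>0$, let
$\err_R(h)=\sup_{\|\bx\|\le R}|h(\bx)-f(\bx)|$.
\end{definition}

Balls centered at the origin and the law $\mathcal N(0,I_d)$ are invariant under rotations, so we may assume $\bw^\star=(\sqrt d,0,\dots,0)$. Splitting off the first coordinate, we write $\bx=(t,\by)$ and $\bw_i=(z_i,\bv_i)$. Then $f(t,\by)=\sqrt d\,\sigma(t)$, and $z_i\sim\mathcal N(0,1)$ and $\bv_i\sim\mathcal N(0,I_{d-1})$ are independent. We discard the null event that some $\bv_i$ is zero.

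\section{Main Results}
Our first result concerns unit output weights.

\begin{theorem}
\label{thm:main}
Let $\tau\in(0,1)$. With probability at least $1-N_h(3\tau)^{d-1}$, for every $S\subseteq\{1,\dots,N_h\}$ and every $R>0$,
\[
\err_R(g_S)>\tau R\sqrt d.
\]
In particular, if $N_h\le2^d$, then with probability at least $1-2^{-d}$ we have $\err_R(g_S)\ge\eps/24$ for every $S$, every $R\ge2$ and every $\eps\in(0,1)$.
\end{theorem}

\begin{proofsketch}
The target vanishes on the hyperplane orthogonal to $\bw^\star$, and all neurons are nonnegative. Hence each retained neuron must be small on that hyperplane, that is, $\bv_i$ must be short. Gaussian vectors are rarely short.
\end{proofsketch}

The second assertion contains Theorem~1 of \citet{ferre}, which states that, for some $\bw^\star$ of norm $\sqrt d$, the condition $N_h<\min\{c_0d/\eps,2^{c_1d}\}$ forces $\err_R(g_S)\ge C\eps$ for all $S$ and all $R>2$, with probability $1-e^{-\Omega(d)}$. We obtain $c_1=1$ and $C=1/24$, and the condition $N_h<c_0d/\eps$ is not needed.

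The first assertion, with $\tau=\eps/(R\sqrt d)<1$, shows that reaching error at most $\eps$ with probability $1/2$ requires
\begin{equation}
\label{eq:width}
N_h\ge\frac12\Bigl(\frac{R\sqrt d}{3\eps}\Bigr)^{d-1}.
\end{equation}
Appendix~\ref{apx:single} shows that width $(5R\sqrt d/\eps)^d$ is sufficient.

Our second result allows any output weights, even ones chosen after the hidden weights are revealed. It is proved in Appendix~\ref{apx:signed} and is not used in the proof of Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:signed}
Let $\eps\in(0,1)$ and $N_h\le\min\{d/\eps,2^d\}$. With probability at least $1-2^{1-d}$, for all $\alpha_1,\dots,\alpha_{N_h}\in\R$ and every $R\ge2$, the network $h(\bx)=\sum_{i=1}^{N_h}\alpha_i\,\sigma(\langle\bw_i,\bx\rangle)$ satisfies
\[
\err_R(h)\ge\eps/384.
\]
\end{theorem}

Pruning neuron $i$ amounts to setting $\alpha_i=0$, so this includes the extension in Appendix~C of \citet{ferre}, with constants that do not depend on the output weights.

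\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\subsection{Evaluation at one input}
If $S$ is empty, then $\err_R(g_S)=R\sqrt d>\tau R\sqrt d$. Otherwise, take any $j\in S$ and let $\bx=(0,R\bv_j/\|\bv_j\|)$. Then $\|\bx\|=R$ and $f(\bx)=0$. Since every term of $g_S$ is nonnegative,
\begin{equation}
\label{eq:one-input}
\err_R(g_S)\ \ge\ g_S(\bx)\ \ge\ \sigma(\langle\bw_j,\bx\rangle)\ =\ R\,\|\bv_j\|.
\end{equation}

\subsection{Union bound over the neurons}
We use the standard Chernoff estimate for the length of a Gaussian vector. Put $m=d-1$, $r=\tau\sqrt d$ and $\lambda=m/(2r^2)$. By Markov's inequality,
\[
\Pr(\|\bv_j\|\le r)
\le e^{\lambda r^2}\,\E\,e^{-\lambda\|\bv_j\|^2}
=\frac{e^{m/2}}{(1+2\lambda)^{m/2}}
\le\Bigl(\frac{er^2}{m}\Bigr)^{m/2}
\le(3\tau)^m,
\]
where the last step uses $d\le2m$ and $2e<9$. Therefore
\begin{equation}
\label{eq:short}
\Pr\Bigl(\min_j\|\bv_j\|\le\tau\sqrt d\Bigr)\le N_h(3\tau)^{d-1}.
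\end{equation}
Together, \eqref{eq:one-input} and \eqref{eq:short} prove the first assertion. For the second, take $\tau=1/48$. Then $N_h(3\tau)^{d-1}\le2^d\,16^{-d/2}=2^{-d}$ and $\tau R\sqrt d\ge\eps/24$. \qed

\section{Conclusion and Future Work}
With unit output weights, neuron pruning fails because a single misaligned neuron already spoils the approximation. By \eqref{eq:width} and Appendix~\ref{apx:single}, for fixed $\eps$ and $R$ the width needed to succeed with probability $1/2$ is $d^{(1/2+o(1))d}$, and retaining one neuron achieves this rate. This confirms, for unit output weights and at the level of the leading exponent, the conjecture in the final section of \citet{ferre}. For signed output weights, Theorem~\ref{thm:signed} gives only the bound $\min\{d/\eps,2^d\}$, and we do not determine the optimal width.

\appendix

\section{Proof of Theorem~\ref{thm:signed}}
\label{apx:signed}
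We construct a segment along which the target bends and no hidden neuron does. This step is deterministic.

\begin{lemma}[Three inputs suffice]
\label{lem:three}
Let $L=\sum_{i=1}^{N_h}|z_i|/\|\bv_i\|$. For every $R>0$, every network $h(\bx)=\sum_i\alpha_i\,\sigma(\langle\bw_i,\bx\rangle)$ with real coefficients satisfies
\[
\err_R(h)\ge\frac{R\sqrt d}{4(1+L)}.
\]
\end{lemma}

\begin{proof}
Let $\bp_i=z_i\bv_i/\|\bv_i\|^2$. Following \citet{bang}, choose signs $s_i\in\{-1,1\}$ that maximize the norm of $\by=\sum_is_i\bp_i$. By the triangle inequality, $\|\by\|\le L$. By maximality, $\|\by-2s_i\bp_i\|^2\le\|\by\|^2$. Expanding gives $s_i\langle\bp_i,\by\rangle\ge\|\bp_i\|^2$, that is, $s_iz_i\langle\bv_i,\by\rangle\ge z_i^2$. Hence
\[
|\langle\bv_i,\by\rangle|\ge|z_i|\qquad\text{for every }i,
\]
the case $z_i=0$ being trivial. So none of the functions $t\mapsto z_it+\langle\bv_i,\by\rangle$ changes sign on $[-1,1]$, and $t\mapsto h(t,\by)$ is affine there. As $f(t,\by)=\sqrt d\,\sigma(t)$, the difference $D=f-h$ satisfies
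\[
D(1,\by)-2D(0,\by)+D(-1,\by)=\sqrt d.
\]
Thus $|D|\ge\sqrt d/4$ at one of these three points, each of which has norm at most $1+L$. Since $D$ is positively homogeneous, multiplying that point by $R/(1+L)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signed}]
By \eqref{eq:short} with $\tau=1/48$, all $\|\bv_i\|$ exceed $\sqrt d/48$, except with probability at most $2^{-d}$. Since $\E\,e^{|z_i|}\le\E(e^{z_i}+e^{-z_i})=2\sqrt e<e^2$, Markov's inequality gives $\sum_i|z_i|\le2N_h+d$, except with probability at most $e^{-d}$. So with probability at least $1-2^{1-d}$,
\[
1+L\ \le\ 1+\frac{48(2N_h+d)}{\sqrt d}\ \le\ \frac{96(N_h+d)}{\sqrt d}\ \le\ \frac{192\sqrt d}{\eps}.
\]
On this event, Lemma~\ref{lem:three} gives $\err_R(h)\ge R\eps/768\ge\eps/384$ for all coefficients and all $R\ge2$.
\end{proof}

\section{An Upper Bound Using One Neuron}
\label{apx:single}
\begin{lemma}
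Let $\tau\in(0,1)$ and $N_h\ge(5/\tau)^d$. With probability at least $1-1/e$, there is an index $j$ such that $\err_R(g_{\{j\}})\le\tau R\sqrt d$ for every $R>0$.
\end{lemma}

\begin{proof}
This time, rotate so that $\bw^\star=(1,\dots,1)$. The standard normal density exceeds $1/5$ on $[0,1]$, so each $\bw_j$ lies in $[1-\tau,1]^d$ with probability at least $(\tau/5)^d$. By independence, the probability that none does is at most $\exp(-N_h(\tau/5)^d)\le1/e$. A vector in this cube is within distance $\tau\sqrt d$ of $\bw^\star$, and the claim follows because $\sigma$ is $1$-Lipschitz.
\end{proof}

\end{document}
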